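# Hardness of Max-Weight Scheduling on Unit Disk Graphs with Random Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Maximum Weighted Independent Set (MWIS) problem on unit disk conflict graphs with worst-case node positions and independent random weights. We show that there are absolute constants $\varepsilon,\delta>0$ with the following property. Unless NP = RP, no polynomial-time algorithm finds the optimal schedule, even up to a $\delta$ fraction of errors, with probability $1/2$ on all such graphs of degree at most five with weights uniform on $[1,1+\varepsilon]$. The same holds for weights uniform on $[0,1]$ if the degree may be logarithmic in the number $N$ of nodes. In the first setting we also prove, unconditionally, that message passing needs $\Omega(\sqrt N)$ rounds. These results concern the identity of the optimal schedule, not the approximation of its weight. The proof uses recursive secret sharing to hide a computation from the random weights.**

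***Index Terms*—Wireless scheduling, maximum weighted independent set, unit disk graphs, smoothed complexity, message passing, secret sharing.**

## I. Introduction

Wireless links that lie close together cannot be active at the same time. The max-weight policy [1] therefore selects, in each slot, a heaviest independent set of a conflict graph whose nodes are the links. When interference is determined by distance, this is a unit disk graph, and the problem is NP-hard [3].

Paschalidis, Huang and Lai [2] attack it by solving the clique relaxation through message passing and then rounding. Randomness enters their work twice. They perturb the weights to make the optimum unique. They also draw random weights on small random geometric networks, and find that on average fewer than $0.6\%$ of the relaxed variables are fractional.

This raises a basic question: *do random weights make the optimal schedule of a network in the plane easy to find, at least at most links?*

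There is a good reason to expect so. Choosing a different pattern inside an $\ell\times\ell$ square costs $O(\ell)$ along its boundary, while the random weights of two different patterns differ by order $\varepsilon\ell$. Randomness thus competes with the boundary at every scale, which suggests that it eventually erases all long-range influence. This is the Imry–Ma argument [9]. It applies to the wires of the usual hardness reductions, however thick they are made.

We show that the answer is nevertheless negative for worst-case node positions. We construct unit disk graphs that store information in $\ell\times\ell$ squares. Corrupting the information requires at least of order $\ell^{0.99}$ local violations, but its value affects the optimal weight by only $O(\ell^{0.8})$. Each stored value has many equivalent representations, and no small set of nodes reveals which value is represented. The optimal schedule can then be made to solve an NP-hard problem, and the solution can be read even if a constant fraction of the schedule is wrong.

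Sec. II discusses earlier work and Sec. III states the results. Secs. IV, V and VI describe the encoding, its embedding in a unit disk graph, and the decoding. Conclusions are in Sec. VII, and the proofs are collected in Sec. VIII.

**Notational Conventions:** All fields have characteristic two. Grid rows are counted from the bottom and columns from the left. Grid distances use the maximum norm. The letter $C$ denotes positive constants that depend only on the integer $\lambda$ fixed in Sec. IV.

## II. Related Work

The closest algorithmic work is by Gamarnik, Goldberg and Weber [5]. They prove correlation decay for MWIS with exponential weights and degree at most three, and hardness of approximating the optimal weight on general graphs of large degree. Hardness of that kind is impossible on unit disk graphs, which have an approximation scheme [4]. The smoothed analysis of Beier and Vöcking [6] excludes running times polynomial in both $N$ and $1/\varepsilon$, but leaves constant $\varepsilon$ open. On planar graphs, instances whose optimum is stable under all small constant-factor perturbations can be solved exactly in polynomial time [7]. Integral entries of relaxations tighter than the edge relaxation need not be correct [8].

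In statistical physics, Aizenman and Wehr [10] proved the Imry–Ma prediction for spatial averages. Dario, Harel and Peled [11] quantified it and conjectured a site-by-site version for Gaussian fields, which we do not address. The closest construction is that of Balasubramanian, Davydova, Lin and Thorngren [12]. Their two-dimensional spin model has hierarchical gauge symmetries and stores information robustly under perturbations. Here the exact optimum must also solve a prescribed hard instance, remain decodable after a constant fraction of errors, and arise from identically distributed weights on a unit disk graph.

Several ingredients are borrowed. The encoding combines hierarchical simulation [13], polynomial secret sharing [14] and privacy against probes [15]. Our variance bound adapts the Fourier argument of Khot and Naor for quotients of the cube by codes [16]. Transforming the disorder together with the configuration follows Ding and Zhuang [17], and the multiscale union bound follows [18]. The decoder uses Forney's confidence values [19]. The crossing gadget has the shape of the one in [20].

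## III. Background Material and Main Results

The nodes of a *unit disk graph* are $N$ points in the plane, and two nodes are adjacent when their distance is at most one. With independent continuous weights the MWIS is almost surely unique. Let $\mathbf x^*$ be its incidence vector.

An algorithm *$\delta$-recovers* the optimum if it outputs $\hat{\mathbf x}\in\{0,1\}^N$, not necessarily feasible, with
$$\|\hat{\mathbf x}-\mathbf x^*\|_1\le\delta\|\mathbf x^*\|_1 .$$
It is given the coordinates and can read the binary digits of the weights. Probabilities are over the weights and the algorithm's coins.

**Theorem III.1** *There are absolute constants $\varepsilon_0,\delta>0$ such that the following holds for every rational $\varepsilon\in(0,\varepsilon_0]$. Let the weights be independent and uniform on $[1,1+\varepsilon]$. If a randomized polynomial-time algorithm $\delta$-recovers the optimum with probability at least $1/2$ on every unit disk graph of degree at most five, then NP = RP.*

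In particular, unless NP = RP, no polynomial-time relaxation is integral and correct at almost all nodes, with probability $1/2$, on all these graphs.

**Corollary III.2** *The same conclusion holds for weights uniform on $[0,1]$ and unit disk graphs of degree $O(\log N)$.*

**Theorem III.3** *With the constants and weights of Theorem III.1, there are arbitrarily large unit disk graphs of degree at most five, contained in squares of side $O(\sqrt N)$, with the following property. Any algorithm using at most $\delta\sqrt N$ rounds of communication between adjacent nodes $\delta$-recovers the optimum with probability at most $1/10$. Each node initially sees only its own weight and outputs its own entry, but it may know the graph and use shared randomness, unbounded messages and unbounded computation.*

We reduce from the following problem, whose hardness follows from [21], [22].

**Lemma III.4** *Fix $c>0$. Given $m$ linear equations over $GF(2)$ and an integer $1\le f\le m$, it is NP-hard to distinguish whether some assignment violates at most $f$ equations or every assignment violates more than $f(\log m)^c$.*

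We also use two standard facts.

- **List decoding [23].** Given $n$ points of $\mathbb F^2$, all polynomials of degree less than $d$ that pass through more than $\sqrt{dn}$ of them can be listed in polynomial time.
- **Log-concave laws.** A log-concave real variable $X$ with standard deviation $\kappa$ satisfies $\operatorname{Var}\psi(X)\le12\kappa^2E\psi'(X)^2$ [24]. Moreover, $(X-EX)/\kappa$ has exponential tails with absolute constants. Hence $E|X-X'|/\kappa$ is bounded below by an absolute constant, where $X'$ is an independent copy.

## IV. Encoding Phase

A *system* over a field $\mathbb F$ is a square grid of *cells* with equations. A *configuration* $\sigma$ assigns a value $\sigma(v)\in\mathbb F^9$ to each cell. Write $\sigma[v]$ for the triple of values at $v$, its left neighbor and its lower neighbor, with zero outside the grid. Each cell carries linearly independent equations $\varphi_v(\sigma[v])=b_v$, where $\varphi_v$ is linear. Put
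$$\partial\sigma=(\varphi_v(\sigma[v]))_v,\qquad e(\sigma)=\partial\sigma-b.$$
A *fault* is a cell at which $e(\sigma)$ is nonzero.

Fix a large integer $\lambda$ and set
$$L_j=4^{\lfloor\lambda\cdot1.001^j\rfloor},\quad d_j=\sqrt{L_j},\quad \ell_j=\prod_{i<j}L_i,\quad q_j=2^{5\lambda2^j},\quad \mathbb F_j=GF(q_j).$$
Then $\mathbb F_{j+1}$ is a quadratic extension of $\mathbb F_j$, and $q_j\ge\max(13L_j^2,\ell_j)$. Since $\log L_j/\log\ell_j\to0.001$,
$$L_j,\ \ 303^j,\ \ \log q_j,\ \ \log\ell_{j+1}\ \le\ C\ell_j^{0.01}.\tag{1}$$

We start with an $M\times M$ *top system* over $\mathbb F_K$, called level $K$, and construct levels $K-1,\dots,0$ in turn. Each level-$(j+1)$ cell $u$ becomes an $L_j\times L_j$ *block* of level-$j$ cells over $\mathbb F_j$. We drop the index $j$ while describing this step.

Fix distinct nonzero $\alpha_1,\dots,\alpha_L\in\mathbb F$. Polynomials will have degree less than $d$. The *message* of a polynomial is its lowest 18 coefficients, viewed as an element of $\mathbb F_{j+1}^9$. A *mask* is a polynomial with message zero. Three polynomials define the word
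$$\big(P(\alpha_i),P'(\alpha_i),P''(\alpha_i)\big)_{i\le L}\in(\mathbb F^3)^L.$$
Let $\mathscr W_u$ be the space of such words whose message triple lies in $\ker\varphi_u$.

Choose independent uniform *checks* $y^{k,s}\in\mathscr W_u^\perp$, for $k\le L$ and $s\le4$. Cells with the same space $\mathscr W_u$ share their checks. The inner product of $y^{k,s}$ with a word having message triple $a$ depends only on $\varphi_u(a)$. Write it as $\bar y^{k,s}(\varphi_u(a))$, where $\bar y^{k,s}$ is $\mathbb F$-linear.

The cell in row $i$ and column $k$ of block $u$ has coordinates $(p,p',p'',h,h'',z_1,\dots,z_4)$ and the following equations.

- **(E1)** If $k>1$, then $(p,p',p'')$ equals that of the left cell. If $k=1$, then $p'$ equals the $p$ of the left cell.
- **(E2)** If $i>1$, then $(h,h'')$ equals that of the lower cell. If $i=1$, then $h''$ equals the $h$ of the lower cell.
- **(E3)** If $i=k$, then $p=h$ and $p''=h''$.
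- **(E4)** $z_s=z_s^{\rm lower}+y_i^{k,s}\cdot(p,p',p'')$, with the first term omitted if $i=1$.
- **(E5)** If $i=L$, then $z_s=\bar y^{k,s}(b_u)$.

Thus the rows collect the shares of $u$ and its two neighbors, and each column evaluates four checks.

For a family $P=(P_u)$ of polynomials, define the configuration $\operatorname{Enc}P$ as follows. In block $u$, let $p,p',p''$ be the values at $\alpha_i$ of the polynomials of $u$, its left neighbor and its lower neighbor. Let $h,h''$ be the values at $\alpha_k$ of the first and third of these, and compute $z$ by (E4). Only (E5) can fail, so
$$e(\operatorname{Enc}P)=\iota'\,e(\operatorname{msg}P),\qquad \partial\operatorname{Enc}P=\iota'\,\partial\operatorname{msg}P.\tag{2}$$
Here the additive map $\iota'$ sends an error $e_u$ to the errors $\bar y^{k,s}(e_u)$ in the top row of block $u$. Let $\iota\sigma$ encode the polynomials that have messages $\sigma$ and no other nonzero coefficients. Then $\partial\iota=\iota'\partial$.

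**Lemma IV.1** *Let $\mathscr W\subseteq(\mathbb F^3)^L$ be any subspace, where $q=|\mathbb F|>L^2$, and choose checks from $\mathscr W^\perp$ as above. With probability at least $1-q^{-L/2}$ the following holds for every word $\omega^\circ$.*

*(S) Suppose that the equations of an $L\times L$ array include (E1) for $k>1$, (E4), and $z_s=\langle y^{k,s},\omega^\circ\rangle$ in the top row. If a configuration has fewer than $L/100$ faults in the array, then some word of $\omega^\circ+\mathscr W$ agrees with $(p,p',p'')$ on all fault-free rows.*

**Lemma IV.2** *For large $\lambda$, with probability at least $0.99$, all blocks at all levels satisfy (S) and the following.*

*(P) Take a level-$(j+1)$ cell $u$, a message, and at most $d/100$ level-$j$ cells lying outside the top $d$ rows of their blocks. There is a polynomial with that message whose encoding, with zero polynomials at all cells other than $u$, vanishes on the chosen cells.*

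We assume (S) and (P) from now on. The next lemma shows that privacy accumulates over the levels. What matters is that its exponent is less than 2.

**Lemma IV.3** *Let $g$ be a level-$j$ configuration supported on one cell. There are numbers $a_v\ge0$ on the level-0 cells, with $\sum_va_v\le C\ell_j^{1.6}$, that have the following property. Whenever $\sum_{v\in S}a_v<1$, some $\mu\in\ker\partial$ satisfies $(\iota^jg+\mu)[v]=0$ for all $v\in S$.*

## V. Embedding Phase

Write the elements of $\mathbb F_0$ as bit vectors, so that each level-0 equation splits into *binary equations*.

**Proposition V.1** *For every $\gamma>0$ there are $\Lambda$ and $\varepsilon_0>0$ such that a level-0 system can be converted in polynomial time into a unit disk graph of degree at most five. Each cell occupies a square of constant side and has at most $\Lambda$ nodes, including a designated node for each of its bits.*

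*Let the weights be independent with a common log-concave density supported in $[1,1+\varepsilon_0]$. Then the configuration read from $\mathbf x^*$ at the designated nodes is the almost surely unique minimizer of*
$$H(\sigma,\xi)=\sum_{\nu\text{ violated by }\sigma}J_\nu-\sum_v\eta_v(\sigma[v],\xi_v).$$
*Here $\nu$ ranges over the binary equations, the variables $J_\nu$ and vectors $\xi_v$ are mutually independent, and the following hold.*

1. *Any $n$ of the $J_\nu$ have sum at least $n$, except with probability $e^{-n/\gamma}$. In each cell $\sum_\nu|J_\nu|\le B$, where $B$ is a constant times the ratio of the support length of the weight law to its standard deviation.*
2. *Each $\xi_v$ satisfies $\operatorname{Var}\psi(\xi_v)\le E|\nabla\psi|^2$, and $\eta_v$ is $\gamma$-Lipschitz in $\xi_v$.*
3. *The additive group of triples acts on $\xi_v$ by coordinate permutations $T_v$ that preserve its law, and $\eta_v(a+a',T_v(a')\xi_v)=\eta_v(a,\xi_v)$.*

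For a level-0 configuration $c$, write $c\xi=(T_v(c[v])\xi_v)_v$. Put $\Phi(\xi)=\min_\sigma H(\sigma,\xi)$. By property 3, $\Phi(\mu\xi)=\Phi(\xi)$ for all $\mu\in\ker\partial$. Together with Lemma IV.3, this symmetry gives our main estimate.

**Lemma V.2** *Let $r$ be a level-$j$ configuration supported on at most $t$ cells, and let $c$ be a level-0 configuration. For all $x>0$,*
$$\Pr\big[\Phi(c\xi)-\Phi((c+\iota^jr)\xi)>C\gamma\,\ell_j^{0.8}(t+x)\big]\le e^{-x}.$$

## VI. Decoding Phase

Given a level-0 configuration $\sigma_0$, define $\sigma_1,\dots,\sigma_K$ recursively. A block is *dirty* if it contains a fault of $\sigma_j$. It is *heavy* if it contains at least $L_j/100$ faults, and *light* otherwise. Let $P_u$ interpolate the values of $p$ in the first column of block $u$. Use the lowest $d_j$ fault-free rows if the block is light, and the lowest $d_j$ rows otherwise. Set
$$\sigma_{j+1}=\operatorname{msg}P,\qquad r_j=\sigma_j-\operatorname{Enc}P,\qquad e_j=e(\sigma_j).$$
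By (2),
$$e_j=\partial r_j+\iota'e_{j+1}.\tag{3}$$
Let $\beta$ be the sum, over $j<K$, of the fraction of blocks that are dirty for $\sigma_j$.

**Lemma VI.1** *Consider block $u$ together with its left and lower neighbors. If none is heavy, then $u$ is not a fault of $\sigma_{j+1}$. If none is dirty, then $r_j$ vanishes on block $u$.*

The next result says that the random optimum nearly optimizes the top system.

**Proposition VI.2** *The following holds for a sufficiently small constant $\gamma$. Suppose that $M\le\ell_K^{0.01}$ and that some top configuration has at most $f$ faults. Let $\sigma_0$ minimize $H$. With probability at least $0.98$, $\sigma_K$ has at most $2Bf\,300^K$ faults and*
$$\beta\le0.01+2BfK\,300^KL_{K-1}/M^2.$$

It remains to read $\sigma_K$ from a corrupted schedule.

**Lemma VI.3** *For large $\lambda$, a polynomial-time procedure maps any level-0 configuration $\hat\sigma$ to a top configuration, computing each top value only from the cells beneath it. If $\hat\sigma$ differs from $\sigma_0$ on a fraction $\rho$ of the cells, then the output differs from $\sigma_K$ on a fraction at most $2\rho+2\beta+0.01$.*

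The constants are chosen in this order: $\lambda$, then $\gamma$, then $\Lambda$ and $\varepsilon_0$, and finally $\delta=1/(100\Lambda)$.

## VII. Conclusions

Random weights and two-dimensional geometry do not by themselves make the max-weight schedule easy to identify, either centrally or by message passing. A general explanation of the near-integrality observed in [2] must use something more, such as the randomness of the node positions.

Our constants are very small, and the results imply no loss of throughput, since schedules of nearly optimal weight can be computed [4]. We do not settle the case of constant degree with exponential weights or weights uniform on $[0,1]$. There, rare extreme weights break the exact symmetry of Proposition V.1.

## VIII. Proofs

### A. Proof of Lemma III.4

A label cover instance of size $n$ has a bipartite graph with edge set $E$, at most $n$ labels, and a map $\pi_{uv}$ from labels of $u$ to labels of $v$ on each edge. For every constant $c'$, it is NP-hard to distinguish whether all edges can be satisfied or at most a fraction $(\log n)^{-c'}$ [22].

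Following [21], introduce a bit $x_{u,a}$ for each vertex and label. For each edge $uv$, include $n|E|$ copies of the equations
$$\sum_ax_{u,a}=1,\qquad x_{v,b}=\sum_{a:\pi_{uv}(a)=b}x_{u,a}\quad\text{for all }b,$$
and one copy of $x_{u,a}=0$ for each $a$. A perfect labeling violates $f=|E|$ equations.

Suppose that an assignment violates at most $gf$ equations, where $g<n$. It satisfies all repeated equations. Give each vertex the list of labels whose bits are one. On each edge both lists are nonempty, and every label in the list of $v$ has a preimage in the list of $u$. On at least half the edges, the list of $u$ has size at most $2g$. Random labels from the lists therefore satisfy an expected fraction at least $1/(4g)$. Since $m$ is polynomial in $n$, it suffices to take $c'=c+1$. ∎

### B. Proof of Lemma IV.1

Put $t=L/100$, and let $\omega^k$ be the word displayed in column $k$. Consecutive words differ only at faults. So there are at most $q^t\cdot q^{3L+3t}$ choices for the fault set and the words.

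Fix a choice for which the conclusion fails. Then no difference $\omega^k-\omega^\circ$ lies in $\mathscr W$. Each check is orthogonal to the difference in its column with probability $1/q$, independently. At least $L-t$ columns are fault-free and must pass all four checks. Counting the differences in place of the words treats all $\omega^\circ$ at once. The failure probability is at most $q^{3L+4t-4(L-t)}\le q^{-L/2}$. ∎

### C. Proof of Lemma IV.2

No nonzero word of $\mathscr W_u$ vanishes on the top $d$ rows. Hence the entries of a check in the other rows are independent and uniform.

A polynomial $P$ placed at $u$ affects block $u$ and its right and upper neighbors. In these three blocks it meets the first, second and third components of the checks, respectively. The coefficients it meets below the top $d$ rows are therefore independent, even if the blocks share checks. Each coordinate in those rows is zero, an evaluation $P(\alpha_i)$, or a prefix sum $\sum_{i\le i_0}y_iP(\alpha_i)$. There are at most $L+12L^2\le q$ such linear forms. The chosen cells involve at most $t=\lfloor d/10\rfloor$ of them.

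We claim that every combination of $t$ forms that vanishes on masks vanishes identically. By duality, masks then attain every value of these forms that any polynomial attains. Subtracting a suitable mask gives (P).

There are at most $q^{2t}$ combinations. Write a fixed one as $\sum_i\zeta_iP(\alpha_i)$. There is a deterministic set $U$ on which the $\zeta_i$ are independent and uniform. Outside $U$ they are deterministic, and at most $t$ are nonzero. Masks take arbitrary values at any $d-18$ of the points $\alpha_i$.

If $|U|+t\le d-18$, vanishing on masks forces $\zeta=0$. Otherwise, condition on all but $\min(|U|,d-18)$ of the random coefficients. At most one choice of the remaining ones makes the combination vanish on masks, so this has probability at most $q^{-(d-18-t)}$. The claim thus fails with probability at most $q^{-(d-18-3t)}\le q^{-d/2}$.

The space $\mathscr W_u$ is determined by a subspace of $\mathbb F^{54}$, so it has at most $q^{54^2}$ possible values. Take a union bound over triples of such spaces and over all levels, and include the failures in Lemma IV.1. The total is at most $\sum_j2q_j^{3\cdot54^2-d_j/2}\le0.01$ for large $\lambda$. ∎

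### D. Proof of Lemma IV.3

For a level-$(i+1)$ cell $u$, define $\chi(u,v)$ on the cells $v$ of the three blocks that it affects. It equals 1 in the top $d_i$ rows and $100/d_i$ in the other rows. It is zero outside these blocks. Then $\sum_v\chi(u,v)\le303L_i^{3/2}$.

Call a level-0 cell *exposed* if it belongs to the triple of a cell in $S$. Recursively, call $u$ exposed if $\sum_{v\text{ exposed}}\chi(u,v)\ge1$. The indicator that $u$ is exposed is at most this sum. Iterating, the indicator that the cell supporting $g$ is exposed is at most $\sum_{v\in S}a_v$, where the $a_v$ do not depend on $S$ and
$$\sum_va_v\le3\cdot303^j\ell_j^{3/2}\le C\ell_j^{1.6}.$$

If $\sum_{v\in S}a_v<1$, then $g_j=g$ vanishes on exposed cells. Suppose that a level-$(i+1)$ configuration $g_{i+1}$ does so. Apply (P) to each cell of its support and add the encodings. The result $g_i$ vanishes on the exposed level-$i$ cells. By (2), $g_i-\iota g_{i+1}\in\ker\partial$. Since $\iota$ maps kernels into kernels, $\mu=g_0-\iota^jg$ has the required property. ∎

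### E. Proof of Proposition V.1

*The graph.* In each cell, use XOR gates to compute the left sides of its binary equations from its triple. A *net* is a configuration bit or a gate output. Using redundant gates if necessary, give each binary equation its own output net, called a *penalty net*.

Draw each net as a simple closed curve. The curve of a bit of $\sigma(v)$ visits the squares of $v$ and its right and upper neighbors. Other curves stay in one square. Place an even number of nodes along each curve, labeled alternately 0 and 1. Consecutive pairs are alternately called *rungs* and *joints*. Consecutive nodes are adjacent, except at crossings. Add the following gadgets.

- At a crossing, place a joint of one net at $(\pm1,0)$ and a joint of the other at $(0,\pm1)$, in local coordinates. Add four nodes at $(\pm0.3,\pm0.3)$. They form a clique. Each is adjacent to one end of each joint, and all four combinations occur.
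- For each gate and each of the four assignments $(a_1,a_2,a_3)$ that violate it, add a triangle. Its $i$th node is adjacent to one node labeled $a_i$ on the $i$th net of the gate. Place the triangle symmetrically at radius $0.5$ and the three net nodes at radius $1.4$ in the same directions, with the curves bending away.
- On each penalty net, choose $R$ nodes, away from other gadgets, whose label satisfies the equation. Give each an adjacent twin with the same other neighbors.

Only finitely many cell circuits occur. Fix a drawing for each, with standard crossing points on the sides of the square, and enlarge it by a factor of order $R$. Changing the spacing between gadgets gives any required parities. We obtain a unit disk graph of degree at most five with at most $\Lambda=O(R)$ nodes per cell. All distance conditions are strict, so the coordinates can be rational. Designate one node labeled 1 for each configuration bit.

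*Full sets.* The rungs with their twins, the crossing cliques and the triangles partition the nodes into cliques, which we call *parts*. Assign each part to a cell whose square it meets. An independent set is *full* if it meets every part.

A full set uses one end of each rung and at most one end of each joint. At crossings this is because it meets the crossing clique. A net has equally many rungs and joints, so every joint is used, and all chosen nodes of the net have the same label. The triangles force these labels to satisfy the gates. Conversely, every configuration extends to a full set.

Suppose that an independent set $I$ misses $t>0$ parts. Read a configuration from its designated nodes. Extend it to a full set $I'$ that agrees with $I$ in every cell having no missed part within distance one. Then $|I'|=|I|+t$, and the sets differ on at most $9\Lambda t$ nodes. With $\varepsilon_0=1/(10\Lambda)$, the set $I'$ is heavier. Hence the optimum is full.

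*The objective.* All full sets have the same size. We may therefore replace each weight $w$ by $(w-Ew)/(\sqrt{12}\,\kappa)$, where $\kappa$ is its standard deviation. By the facts in Sec. III, the expected maximum $m_0$ of two normalized weights is bounded below by an absolute constant. Multiply the objective by $2/(Rm_0)$.

Let $J_\nu$ be the contribution of the penalty net of $\nu$ in its satisfying state minus that in its violating state, using the heavier node of each twin pair. It has mean 2. It is $2/(Rm_0)$ times a sum of $O(R)$ independent variables with uniformly exponential tails. By Bernstein's inequality, $n$ such variables sum to less than $n$ with probability at most $e^{-nR/C}$. This gives the first part of property 1 for large $R$. The second holds because $|J_\nu|$ is at most a constant times the largest possible absolute normalized weight.

Let $\xi_v$ consist of the other normalized weights of cell $v$, and let $\eta_v$ be their largest contribution given $\sigma[v]$. It is a maximum of linear functions whose gradients have norm $O(\sqrt\Lambda/R)=O(R^{-1/2})$. The Poincaré inequality tensorizes, so property 2 holds for large $R$.

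Adding a fixed triple flips a fixed set of nets, consistently with the gates. Exchange the two weights on every rung of the flipped non-penalty nets. Permute the four nodes of each crossing and the four triangles of each gate according to the flips. This group action gives property 3. Finally, distinct independent sets almost surely have distinct weights. ∎

### F. Proof of Lemma V.2

Condition on the $J_\nu$. Since $c\xi$ has the law of $\xi$, we may take $c=0$. Write $\iota^jr=c_1+\dots+c_t$, where each $c_i$ is the lift of a configuration supported on one cell. Let $\tau=C\ell_j^{1.6}$ be the bound in Lemma IV.3. Call a function *invariant* if the action of $\ker\partial$ preserves it.

*A variance bound.* Suppose that $\psi$ is invariant and $\psi(c_i\xi)=-\psi(\xi)$. Let $\psi=\sum_S\psi_S$ be its orthogonal Hoeffding decomposition in the independent variables $\xi_v$. The group acts separately on these variables and preserves their laws. So each $\psi_S$ is also invariant and odd under $c_i$.

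Take the numbers $a_v$ for $c_i$. If $\sum_{v\in S}a_v<1$, then $c_i$ acts on $\xi_S$ as an element of $\ker\partial$ does, and so $\psi_S=0$. Therefore
$$E\psi^2\le\sum_va_v\sum_{S\ni v}E\psi_S^2=\sum_va_v\,E\operatorname{Var}_{\xi_v}\psi\le\sum_va_v\,E|\nabla_v\psi|^2.\tag{4}$$

*Exponential moments.* Put $D=\Phi(\xi)-\Phi((\iota^jr)\xi)=\sum_iD_i$, where
$$D_i=\Phi((c_1+\dots+c_{i-1})\xi)-\Phi((c_1+\dots+c_i)\xi).$$
Both $D$ and $D_i$ are invariant and $2\gamma$-Lipschitz in each $\xi_v$. Since $2c_i=0$, the function $D_i$ is odd under $c_i$.

For $0\le u\le u_0=1/(2\gamma\sqrt\tau)$, let
$$W=\tfrac12\big(e^{uD(\xi)}+e^{uD(c_i\xi)}\big).$$
This function is invariant and even under $c_i$, and $|\nabla_vW|\le2\gamma uW$. Applying (4) to $\psi=D_i\sqrt W$ gives
$$E[D_i^2W]\le8\gamma^2\tau\,EW+2\gamma^2u^2\tau\,E[D_i^2W].$$
Thus $E[D_i^2W]\le16\gamma^2\tau\,EW$. As $D_i^2$ is even under $c_i$, we may replace $W$ by $e^{uD}$ on both sides. By Cauchy–Schwarz,
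$$\frac{d}{du}\log Ee^{uD}=\sum_i\frac{E[D_ie^{uD}]}{Ee^{uD}}\le4t\gamma\sqrt\tau.$$
Hence $Ee^{u_0D}\le e^{2t}$, and Markov's inequality completes the proof. ∎

### G. Proof of Lemma VI.1

Suppose that the three blocks are light. By (S), the fault-free rows of block $u$ display polynomials $(P_u,P',P'')$ whose messages satisfy the equations of $u$.

By (E1), $P'$ agrees with the polynomial of the left neighbor on every row that is fault-free in both blocks. By (E1)–(E3), $P''$ agrees with the polynomial of the lower neighbor at $\alpha_i$ whenever row $i$ and column $i$ are fault-free in both blocks. Each case gives at least $0.96L\ge d$ points, so the polynomials coincide. For a neighbor outside the grid, the same argument gives the zero polynomial. This proves the first statement.

If the three blocks have no faults, then (E1)–(E4) force $\sigma_j=\operatorname{Enc}P$ on block $u$. ∎

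### H. Proof of Proposition VI.2

*Step 1: clusters.* A level-$j$ cell covers an $\ell_j\times\ell_j$ square of level-0 cells. Its *position* is the lower left corner. For $j<K$, link a level-$j$ fault to every fault of level $j$ or $j+1$ within distance $5\ell_{j+1}$. Also link all level-$K$ faults to each other. A *cluster* is a connected component. The one containing the level-$K$ faults, if any, is the *top cluster*.

Suppose that a cluster $\mathscr C$ has $n_j$ faults at level $j$, and put $n=n_0$. By Lemma VI.1, each of its level-$(j+1)$ faults has a heavy block among its three blocks. All faults of that block belong to $\mathscr C$, and a block serves at most three level-$(j+1)$ faults. So $n_{j+1}\le300n_j/L_j$, and
$$n_j\le300^jn/\ell_j\le Cn\ell_j^{-0.99}.\tag{5}$$

For $j<K$, let $\Omega_j$ be the union of the blocks within block distance two of a block containing a level-$j$ fault of $\mathscr C$. These sets are disjoint for different clusters. Let $r_j^{\mathscr C}$ be the restriction of $r_j$ to $\Omega_j$, and let $e_j^{\mathscr C}$ be the restriction of $e_j$ to $\mathscr C$.

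By Lemma VI.1, $r_j^{\mathscr C}$ is supported within block distance one of the dirty blocks of $\mathscr C$. So $\partial r_j^{\mathscr C}$ is supported in $\Omega_j$. A level-$(j+1)$ fault belongs to $\mathscr C$ exactly when its block lies in $\Omega_j$. Restricting (3) to $\Omega_j$ gives
$$e_j^{\mathscr C}=\partial r_j^{\mathscr C}+\iota'e_{j+1}^{\mathscr C}.\tag{6}$$

*Step 2: repairing a cluster.* Let $\sigma^\circ$ be a top configuration with at most $f$ faults. Set $r_K^{\mathscr C}=\sigma_K-\sigma^\circ$ for the top cluster, and $r_K^{\mathscr C}=0$ otherwise. Put
$$c_j=\sum_{i\ge j}\iota^ir_i^{\mathscr C}.$$
Iterating (6) gives $e_0^{\mathscr C}=\partial c_0$ for a cluster other than the top one. For the top cluster there is the additional term $(\iota')^Ke(\sigma^\circ)$, which is supported on at most $f\ell_K$ cells.

Call a cluster *removable* if it is not the top cluster, or if $n>2Bf\ell_K$. Suppose that $\mathscr C$ is removable and that the $J_\nu$ of its violated binary equations sum to at least $n$. Passing from $(\sigma_0,\xi)$ to $(\sigma_0+c_0,c_0\xi)$ preserves every term $\eta_v$ and lowers the penalty by at least $n/2$. Hence
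$$\sum_{j=0}^K\big[\Phi(c_{j+1}\xi)-\Phi(c_j\xi)\big]=\Phi(\xi)-\Phi(c_0\xi)\ge n/2.\tag{7}$$

*Step 3: counting.* Fix $n$ and a cell $v_0$ of level $j_0$. Consider all clusters, of all configurations, that contain $v_0$ and have $n$ level-0 faults. By (5), only levels with $\ell_j^{0.99}\le Cn$ can contain their faults. Call these levels *relevant*. For each relevant $j$, we claim that the sequence $(r_i^{\mathscr C})_{i\ge j}$ has at most
$$\exp(Cn\ell_j^{-0.9})\tag{8}$$
possible values.

Take a spanning tree of the cluster. At most $n_i+n_{i+1}\le Cn\ell_i^{-0.99}$ of its links have lower level $i$, and each has length at most $C\ell_i^{1.01}$. Walk around the tree from $v_0$, using each link twice. List the faults of level at least $j$ in order of first visit.

The positions of the listed faults are multiples of $\ell_j$. A listed fault of level $i$, at displacement $\Delta$ from its predecessor (from $v_0$ for the first), can thus be described with $O(1+i+\log(1+|\Delta|/\ell_j))$ bits. Since $\log(1+x)$ is subadditive, the total number of bits is at most
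$$C+C\sum_{i\ge j}(1+i)n_i+Cn\sum_i\ell_i^{-0.99}\log\big(1+C\ell_i^{1.01}/\ell_j\big)\le Cn\ell_j^{-0.9}.$$
For the terms with $i<j$ we used $\log(1+x)\le x$, which bounds their sum by $Cn\ell_j^{-0.98}$. For the others we used (1) and (5).

Given these faults, each $r_i^{\mathscr C}$ with $i\ge j$ is supported on a known set of at most $Cn_i\ell_i^{0.02}$ cells. This includes $i=K$, because $M^2\le\ell_K^{0.02}$. Each value takes at most $C\ell_i^{0.01}$ bits. This proves (8). It also shows that $r_j^{\mathscr C}$ is supported on at most $Cn\ell_j^{-0.9}$ cells, and that $e_0^{\mathscr C}$ has at most $e^{Cn}$ possible values.

*Step 4: the union bound.* By property 1, the assumption on the $J_\nu$ in Step 2 holds for all these clusters, except with probability $e^{Cn-n/\gamma}$.

If (7) holds, then the term of some relevant level $j$ exceeds $2^{-j-2}n$. For small $\gamma$, Lemma V.2 and (8) bound the probability of this event by
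$$\exp\Big(Cn\ell_j^{-0.9}-\frac{n\ell_j^{-0.85}}{C\gamma}\Big)\le\exp\Big(-\frac{n^{0.1}}{C\gamma}\Big).$$
The last inequality uses $\ell_j^{0.99}\le Cn$. Sum over the at most $Cn$ relevant levels and over $n\ge\max(1,\ell_{j_0}^{0.99}/C)$. We obtain
$$\Pr[v_0\text{ is a fault in a removable cluster}]\le\exp\big(-\ell_{j_0}^{0.09}/(C\gamma)\big).\tag{9}$$

Choose $\gamma$ small. A union bound over the $M^2\le\ell_K^{0.02}$ top cells shows that a removable top cluster exists with probability at most $0.01$. By (9), the expected contribution of removable clusters to $\beta$ is at most
$$\sum_jL_j^2\exp\big(-\ell_j^{0.09}/(C\gamma)\big)\le10^{-4}.$$
This contribution exceeds $0.01$ with probability at most $0.01$.

Outside these two events, the top cluster, if present, has $n\le2Bf\ell_K$. By (5) it has at most $2Bf\,300^K$ top faults. It has at most $2Bf\,300^j\ell_K/\ell_j$ faults at level $j$, where there are $(M\ell_K/\ell_{j+1})^2$ blocks. So it adds at most $2Bf\,300^KL_{K-1}/M^2$ to $\beta$ at each level. ∎

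### I. Proof of Lemma VI.3

Each cell receives a guess and a confidence $\chi_v\in[0,1]$. Its *credit* is $\chi_v$ if the guess equals $\sigma_j(v)$, and $-\chi_v$ otherwise. At level 0, guess $\hat\sigma$ with confidence 1. The average credit is then $1-2\rho$.

Let $\theta_j$ be a power of two in $[2L_j^{-1/6},4L_j^{-1/6}]$. For large $\lambda$ we have $\sum_j\theta_j\le0.01$. In a block $u$, define
$$W(P)=L^{-2}\sum_{v=(i,k)}\pm\chi_v,$$
with a plus sign exactly when the guessed $p$ equals $P(\alpha_i)$. Distinct polynomials agree on fewer than $d$ rows, so
$$W(P)+W(P')\le2d/L\le2\theta.\tag{10}$$
Thus at most one $P$ has $W(P)>\theta$. If it exists, guess its message at $u$, with confidence $W(P)-\theta$. Otherwise guess zero, with confidence zero.

To find $P$, keep in each row the values of $p$ that occur with frequency at least $\theta/2$. This gives at most $2L/\theta$ points. If $W(P)>\theta$, then $P$ passes through more than $\theta L/2\ge\sqrt{2dL/\theta}$ of them, so list decoding finds it.

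If the block is not dirty, then $W(P_u)$ is at least its average credit. The credit of $u$ is at least $W(P_u)-\theta$. This is immediate if $P_u$ or no polynomial is selected, and follows from (10) otherwise. A dirty block loses at most 2.

The average top credit is therefore at least $1-2\rho-0.01-2\beta$. It is also at most the fraction of correct top guesses. ∎

### J. Proof of Theorem III.1

Take a system $A\zeta=b$ of $m$ equations and a number $f$ from Lemma III.4. We may assume that $m$ is large and, after deleting dependent columns, that there are at most $m$ unknowns.

Set $M=m^3$, and let $K$ be least with $\ell_K\ge M^{100}$. By (1), $L_{K-1}\le CM$ and $\ell_K\le CM^{101}$. Also $K=O(\log\log m)$. Since $B$ is constant for uniform weights, $2B\,300^K\le(\log m)^c$ for an absolute constant $c$. Use this $c$ in Lemma III.4.

For a vector $\zeta$ over $\mathbb F_K$, let $Q_\zeta$ be the polynomial with coefficient vector $\zeta$. Fix distinct $\alpha_{m+1},\dots,\alpha_M\in\mathbb F_K$. Let $\mathscr W$ consist of the words $(x_i,0,0)_{i\le M}$ with
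$$(x_1,\dots,x_M)=\big(A\zeta,\ Q_\zeta(\alpha_{m+1}),\dots,Q_\zeta(\alpha_M)\big).$$
The top system is the $M\times M$ array of Lemma IV.1 for this space and $\omega^\circ=0$. Add the equation $p=b_i$ at cell $(i,1)$ for each $i\le m$. A binary assignment violating at most $f$ equations gives a top configuration with at most $f$ faults.

Construct the graph in randomized polynomial time and run the assumed algorithm, sampling digits of the weights when they are requested. Read $\hat\sigma$ from its output and apply Lemma VI.3.

Suppose that the instance is positive. With probability at least $0.4$, the checks satisfy (S) and (P), the conclusion of Proposition VI.2 holds, and the algorithm $\delta$-recovers the optimum. Then $\rho\le\delta\Lambda=0.01$ and $\beta\le0.02$. At most a fraction $0.07$ of the decoded top values are therefore wrong.

Moreover, $\sigma_K$ has at most $f(\log m)^c<M/100$ faults. By (S), its fault-free rows agree with the word of some $\zeta$. This $\zeta$ violates at most $f(\log m)^c$ equations.

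Take the most frequent decoded value of $p$ in each row. It equals $Q_\zeta(\alpha_i)$ on at least $0.85M-m>\sqrt{mM}$ rows with $i>m$. List decoding thus gives a list containing $\zeta$. To each candidate apply, coordinatewise, a $GF(2)$-linear map $\mathbb F_K\to GF(2)$ that fixes 1. Since $A$ and $b$ are binary, this preserves every satisfied equation.

Accept if some resulting binary assignment violates at most $f(\log m)^c$ equations. Positive instances are accepted with probability at least $0.4$, and negative instances never are. Hence NP = RP. ∎

### K. Proof of Corollary III.2

Replace each of the $N_0$ nodes in the preceding graph by a clique of $D=\lceil(4/\varepsilon_0)\ln N_0\rceil$ nearly coincident nodes. The degree is $O(\log N)$. The optimum is that of the original graph with each node weighted by the maximum in its clique. Marking an original node whenever the algorithm marks a node of its clique does not increase the number of errors.

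With probability at least $1-1/N_0$, all maxima exceed $1/(1+\varepsilon_0)$. Condition on this event and multiply them by $1+\varepsilon_0$. They are then independent, with log-concave density proportional to $w^{D-1}$ on $[1,1+\varepsilon_0]$. This density is $O(D)$, so the standard deviation is $\Omega(1/D)$. Proposition V.1 applies with $B=O(\log N_0)$, and the preceding proof goes through with a larger $c$. ∎

### L. Proof of Theorem III.3

Take a $3\times3$ top system requiring neighboring cells to be equal. Let $K$ be large, and fix checks satisfying (S) and (P). The graph lies in a square of side $O(\ell_K)$, and $9\ell_K^2\le N\le9\Lambda\ell_K^2$.

Let $Z$ be the value of $\sigma_K$ at one corner. For a constant top configuration $g$, we have $\iota^Kg\in\ker\partial$. Replacing $\xi$ by $(\iota^Kg)\xi$ therefore adds $\iota^Kg$ to the minimizer. This changes no faults, so by the definition in Sec. VI it adds $g$ to $\sigma_K$. Since the law of $\xi$ is preserved, $Z$ is uniform on $\mathbb F_K^9$.

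Apply Lemma VI.3 to the algorithm's output, and let $Z_1,Z_2$ be the values decoded at two opposite corners. Proposition VI.2 applies with $f=0$. On its event, $\sigma_K$ is constant, and $\delta$-recovery leaves a fraction less than $1/9$ of the top values wrong. Hence $Z_1=Z_2=Z$.

The two corner squares are at graph distance at least $\ell_K>2\delta\sqrt N$. Once the algorithm's randomness is fixed, $Z_1$ and $Z_2$ depend on disjoint sets of weights and are independent. Write their laws as $\pi_1,\pi_2$. By Cauchy–Schwarz,
$$\Pr[Z_1=Z_2=Z]\le\sum_a\min\{q_K^{-9},\pi_1(a)\pi_2(a)\}\le q_K^{-9/2}\sum_a\sqrt{\pi_1(a)\pi_2(a)}\le q_K^{-9/2}.$$
The probability of $\delta$-recovery is at most $0.02+q_K^{-9/2}<1/10$. ∎

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Contr.*, 1992.

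[2] I. Ch. Paschalidis, F. Huang, and W. Lai, "A message-passing algorithm for wireless network scheduling," *IEEE/ACM Trans. Netw.*, 2015.

[3] B. Clark, C. Colbourn, and D. Johnson, "Unit disk graphs," *Discrete Math.*, 1990.

[4] H. Hunt, M. Marathe, V. Radhakrishnan, S. Ravi, D. Rosenkrantz, and R. Stearns, "NC-approximation schemes for NP- and PSPACE-hard problems for geometric graphs," *J. Algorithms*, 1998.

[5] D. Gamarnik, D. Goldberg, and T. Weber, "Correlation decay in random decision networks," arXiv:0912.0338.

[6] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[7] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, and C. Dan, "Bilu–Linial stability, certified algorithms and the independent set problem," arXiv:1810.08414.

[8] E. Rodríguez-Heck, K. Stickler, M. Walter, and S. Weltge, "Persistency of linear programming relaxations for the stable set problem," *Math. Program.*, 2022.

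[9] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, 1975.

[10] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Comm. Math. Phys.*, 1990.

[11] P. Dario, M. Harel, and R. Peled, "Quantitative disorder effects in low-dimensional spin systems," arXiv:2101.01711.

[12] S. Balasubramanian, M. Davydova, T.-C. Lin, and R. Thorngren, "A thermally and perturbatively stable classical spin model in two dimensions," arXiv:2610.22548.

[13] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, 1986.

[14] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[15] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

[16] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, 2006.

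[17] J. Ding and Z. Zhuang, "Long range order for random field Ising and Potts models," *Comm. Pure Appl. Math.*, 2024.

[18] D. Fisher, J. Fröhlich, and T. Spencer, "The Ising model in a random magnetic field," *J. Stat. Phys.*, 1984.

[19] G. D. Forney, "Generalized minimum distance decoding," *IEEE Trans. Inform. Theory*, 1966.

[20] M.-T. Nguyen, J.-G. Liu, J. Wurtz, M. Lukin, S.-T. Wang, and H. Pichler, "Quantum optimization with arbitrary connectivity using Rydberg atom arrays," *PRX Quantum*, 2023.

[21] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[22] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

[23] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inform. Theory*, 1999.

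[24] S. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, 1999.
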